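\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bmhead}[1]{\paragraph{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\rank}{\operatorname{rank}}

\title{Removing the Entangling Layer of Quantum Physics-Informed Neural Networks: Nearly Tight Bounds on Rank and Shots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Quantum Physics-Informed Neural Network (QPINN) of Wang, Lisser, Sreekumar and Toffano consists of a circuit for sums of products of univariate functions, together with a controlled entangling layer. We ask what it costs to remove this layer while preserving the model function to accuracy $\eps$. For every layer and every number $D$ of variables, a greedy decomposition does so by multiplying the tensor rank by $\eps^{-2}$ and the output scaling factor by $\eps^{-1}$. Our main result is that both costs are necessary up to polylogarithmic factors, even if the replacement may use arbitrary complex univariate functions. In the worst case, removing the layer therefore squares the number of measurement shots, from $\eps^{-2}$ to $\widetilde\Theta(\eps^{-4})$. The obstruction is topological: it comes from the impossibility of choosing the phase of a qubit state continuously. For fixed $D$ and arbitrarily high accuracy, the worst-case shot overhead is $(9/8)^D$ up to a polynomial factor. Finally, deleting the control from a layer of $D$ Ising gates can make the overhead exponential in $D$ at constant accuracy.
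\end{abstract}

\section{Introduction}

\bmhead{Classical structure}
A function of many variables is cheap to store, evaluate and differentiate when it is a short sum of products of univariate functions. Such tensor-decomposed functions are therefore attractive hypotheses for Physics-Informed Neural Networks (PINNs), which solve a partial differential equation (PDE) by minimizing its residual. Their weakness is that the number of products, the tensor rank, may have to be very large.

\bmhead{Quantum extension}
Wang, Lisser, Sreekumar and Toffano \cite{WLST} implement tensor-decomposed polynomials by quantum signal processing (QSP) and a Hadamard test. They call the result a Quantum-inspired PINN. Their QPINN has one further ingredient, an entangling unitary controlled by the Hadamard-test qubit. This layer is meant to carry the model beyond low tensor rank and beyond classical simulation, and it lowers the loss in their experiments on the Merton portfolio problem.

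\bmhead{The question}
The size of this gain is not determined in \cite{WLST}. The layer may prepare any state of $2D$ qubits, and expanding that state in a product basis takes exponentially many terms. Rank is also only one of two costs. A Hadamard test returns the model function divided by a scaling factor $\Lambda$, so the number of shots grows as $\Lambda^2$. We ask: \emph{which rank and which scaling factor does a model without the layer need in order to reproduce a model with it?}

\bmhead{Our approaches}
Because the layer is controlled, the output is linear in the state that it prepares. A standard greedy argument then gives upper bounds independent of $D$. The difficult part is the lower bound on $\Lambda$. The replacement may use univariate functions unrelated to the original circuit, and with this freedom even a random entangling layer is fairly cheap to remove: the argument from random states gives only $\Lambda\gtrsim\eps^{-0.169}$. To reach $\eps^{-1}$, we view each univariate factor as a choice of phase on the Bloch sphere. Every such choice has a vortex, whose energy on a grid of mesh $1/n$ is at least of order $\log n$. We amplify this logarithmic penalty by hashing, over a doubly exponential sequence of grids.

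\subsection*{Related works}
Greedy approximation of a unit tensor in injective norm by $\eps^{-2}$ product tensors is due to Fernandez de la Vega, Karpinski, Kannan and Vempala \cite{FKKV}; see also \cite{ERV}, and \cite{BM} for a recent algorithmic variant. Theorem~\ref{thm:upper} applies this known idea to the QPINN. These works approximate a multilinear form by another multilinear form, whereas our lower bounds allow arbitrary nonlinear factors.

Classical surrogates of quantum learning models have been built from Fourier series \cite{SEM} and from tensor trains \cite{NF,SSE}. Closest to our question, Shaya and Pira \cite{SP} bound the distance of a two-qubit model from a single product function by the entangling power of its gates. We treat a different architecture, with any number of variables and no restriction on entangling power. We know of no earlier lower bound on the scaling factor in this setting.

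Several tools are borrowed. The logarithmic energy of vortices is classical in Ginzburg--Landau and XY models \cite{Sandier,AC,CS}, and we give a direct proof of the lattice version that we need. The hashing step is the calculation behind the leftover hash lemma \cite{ILL}. The rank bound counts sign patterns \cite{Warren}, as in \cite{AFR}. Theorem~\ref{thm:dim} uses the rounding behind the little Grothendieck inequality, which has multilinear \cite{BPV} and dimension-dependent \cite{BOV} versions. Iterating its general complex form gives the shot overhead $(4/\pi)^{D-1}$, and we identify the exact base $9/8$ for this circuit. Theorem~\ref{thm:free} is in the spirit of Bell inequalities for graph states \cite{GTHB} and of perfect XOR games that have no perfect GHZ phase strategy \cite{WHKN}.

\subsection*{Main contribution}
\begin{itemize}
\item We show that removing the controlled layer costs a factor $\widetilde\Theta(\eps^{-2})$ in rank and $\widetilde\Theta(\eps^{-1})$ in scaling factor in the worst case, where the tilde hides powers of $\log(1/\eps)$. The lower bound on the scaling factor, Theorem~\ref{thm:main}, is the main result.
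\item We determine the exponential rate of the shot overhead as a function of $D$. For both Merton circuits of \cite{WLST}, the overhead $\Lambda^2$ is at most $9/8$.
\item We show that the control is responsible for the dimension-free bound on $\Lambda$. Without it, Ising gates already force an exponential scaling factor.
\end{itemize}

Section~\ref{sec:background} defines the models. Section~\ref{sec:results} states the results, Section~\ref{sec:merton} applies them to the Merton circuits, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{QPINN framework}
Inner products are conjugate-linear in the first argument, and $X,Y,Z$ are the Pauli matrices. For $x=\cos\vartheta$ with $\vartheta\in[0,\pi]$, put $S(x)=e^{i\vartheta X}$. A \emph{QSP sequence of degree $L$} is a function
\[
U(x)=R_z(\theta_L)S(x)R_z(\theta_{L-1})\cdots S(x)R_z(\theta_0)\in SU(2),
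\qquad R_z(\theta)=e^{-i\theta Z/2}.
\]
Products of QSP sequences are QSP sequences, and their degrees add. Inverses are QSP sequences too, because $S^{-1}=R_z(\pi)SR_z(-\pi)$. A \emph{block of degree $L$} is a two-qubit unitary
\[
V(x)=|0\rangle\langle0|\otimes U^{(1)}(x)+|1\rangle\langle1|\otimes U^{(2)}(x),
\]
where $U^{(1)}$ and $U^{(2)}$ have degrees $L-1$ and $L$. Each variable has its own two-qubit register, whose second qubit we call the signal qubit.

\begin{definition}[QPINN \cite{WLST}]
A QPINN with $D$ variables, rank $R$ and degree $L$ is given by weights $w_1,\dots,w_R\ge0$ of sum one, blocks $V_{ij}$ of degree at most $L$, and a unitary $E$ on $2D$ qubits, the \emph{entangling layer}. Its hypothesis function on $[-1,1]^D$ is
\[
f(\bx)=\Real\sum_{i=1}^R w_i\,\langle+|^{\otimes2D}\Bigl(\bigotimes_{j=1}^D V_{ij}(x_j)\Bigr)E\,|+\rangle^{\otimes2D}.
\]
\end{definition}

Taking adjoints shows that placing $E$ on the other side of the blocks gives the same class. With $u_{ij}(x)=V_{ij}(x)^\dagger|{+}{+}\rangle$ and $\psi=E|+\rangle^{\otimes2D}$, we have
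\begin{equation}\label{eq:linear}
f(\bx)=\Real\sum_{i=1}^R w_i\,\bigl\langle u_{i1}(x_1)\otimes\dots\otimes u_{iD}(x_D),\,\psi\bigr\rangle .
\end{equation}

\subsection{Tensor-decomposed functions}
\begin{definition}[Approximate rank and scaling factor]
A \emph{tensor-decomposed (TD) function} of rank $r$ and scaling factor $\Lambda$ is a function
\[
g(\bx)=\Real\sum_{k=1}^r\lambda_k\prod_{j=1}^D h_{kj}(x_j),\qquad \lambda_k\ge0,\quad \sum_k\lambda_k=\Lambda,
\]
with continuous $h_{kj}:[-1,1]\to\mathbb C$ and $|h_{kj}|\le1$. We write $\rank_\eps(f)$ and $\Lambda_\eps(f)$ for the infima of $r$ and of $\Lambda$ over all TD functions with $\|f-g\|_\infty\le\eps$.
\end{definition}

This class contains the Quantum-inspired PINN, which is the case $E=I$, with any degree and any output scaling. It also covers every other way of encoding each variable in a separate register. Complex factors must be allowed, since the amplitudes of QSP sequences are complex.

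A Hadamard test for $g$ returns a sign with mean $g(\bx)/\Lambda$. The rescaled sample mean has standard deviation $\eps$ after $(\Lambda^2-g(\bx)^2)/\eps^2$ shots. The QPINN itself needs at most $\eps^{-2}$ shots, so we call $\Lambda_\eps(f)^2$ the \emph{shot overhead} of removing the layer.

\section{Main results}\label{sec:results}

\subsection{Resource summary}
Table~\ref{table} collects the worst-case costs. The upper bounds hold for all layers and all degrees. The lower bounds hold against all TD functions.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
Resource & Upper bound & Lower bound & Reference\\
\midrule
Rank, any $D$ & $\eps^{-2}$ & $\Omega\bigl(\eps^{-2}/(\log\frac1\eps\,\log\log\frac1\eps)\bigr)$ & Theorems \ref{thm:upper}, \ref{thm:rank}\\
Scaling factor, any $D$ & $\eps^{-1}$ & $\eps^{-1}/(\log\frac1\eps)^{O(1)}$ & Theorems \ref{thm:upper}, \ref{thm:main}\\
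Scaling factor, any $\eps$ & $(9/8)^{(D-1)/2}$ & $\Omega\bigl((9/8)^{D/2}/D\bigr)$ & Theorem \ref{thm:dim}\\
\bottomrule
\end{tabular}
\caption{Cost of removing the controlled entangling layer from a QPINN with $R=1$.}
\label{table}
\end{table}

\subsection{Removing the entangling layer}
A PINN loss contains derivatives, so we approximate these too.

\begin{theorem}[Dimension-free replacement]\label{thm:upper}
Let $E$ be any unitary on $2D$ qubits and let $\eps>0$. There are $m\le\eps^{-2}$ positive numbers $c_k$ with $\sum_kc_k\le\eps^{-1}$, and unit vectors $\phi_{kj}\in\mathbb C^4$, with the following property. For every QPINN with layer $E$, the TD function
\[
g(\bx)=\Real\sum_{i=1}^R\sum_{k=1}^m w_ic_k\prod_{j=1}^D\langle u_{ij}(x_j),\phi_{kj}\rangle
\]
satisfies $\|\partial^{\alpha}(f-g)\|_\infty\le L^{|\alpha|}\eps$ for all multi-indices $\alpha$, with derivatives taken in the angles $\vartheta_j=\arccos x_j$. In particular, $\rank_\eps(f)\le R\eps^{-2}$ and $\Lambda_\eps(f)\le\eps^{-1}$.
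\end{theorem}

See Appendix~\ref{app:rank} for the proof. Each factor of $g$ is produced by an original block and one extra gate inside the same register, which maps $|{+}{+}\rangle$ to $\phi_{kj}$. Thus $g$ has a Hadamard-test circuit with no gate between variable registers, and $\eps^{-4}$ shots suffice.

Given $c_k$ and $\phi_{kj}$, a classical computer evaluates $g$ in $O(RDL\eps^{-2})$ arithmetic operations. This is the order of the number of rotations in $\eps^{-2}$ shots of the QPINN. The same data remain valid when the weights and QSP phases are retrained. We do not claim that they can be found efficiently from a circuit for $E$.

\subsection{Lower bounds}
\subsubsection{Tensor rank}
\begin{theorem}[Rank cost of removal]\label{thm:rank}
For every $D$ and every $0<\eps<2^{-D/2}$, some QPINN with $D$ variables and $R=L=1$ satisfies
\[
\rank_\eps(f)\ge\frac{2^D}{8D\log_2(4eD)} .
\]
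\end{theorem}

This is also proved in Appendix~\ref{app:rank}. The largest admissible $D$ gives the entry in Table~\ref{table}.

\subsubsection{Scaling factor}
Large rank does not force a large scaling factor. The proof of Theorem~\ref{thm:rank} uses arbitrary values $\pm2^{-D/2}$ on $\{\pm1\}^D$, and their Fourier expansion matches these values with $\Lambda\le1$. The next theorem needs a different mechanism.

\begin{theorem}[Scaling cost of removal]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] There is an absolute constant $A$ such that, for every sufficiently small $\eps>0$, some QPINN with $R=1$ and $D,L\le\eps^{-2}$ satisfies
\[
\Lambda_\eps(f)\ge\frac{1}{\eps\,(\log(1/\eps))^{A}} .
\]
\item[(b)] For every $\delta\in(0,1)$ there are $L_\delta$ and $c_\delta>0$ such that, for every sufficiently small $\eps>0$, some QPINN with $R=1$, degree $L_\delta$ and $D=O_\delta(\log(1/\eps))$ satisfies $\Lambda_\eps(f)\ge c_\delta\,\eps^{-1+\delta}$.
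\end{enumerate}
\end{theorem}

The proof occupies Appendices~\ref{app:witness} and~\ref{app:vortex}. It shows that $\eps^{-4}$ shots are necessary without the layer, up to logarithms, however large a rank and degree one is willing to use.

The idea is as follows. We choose $M\approx\eps^{-2}$ small clusters of inputs and attach a sign to each. A superposition of $M$ product states has correlation about $M^{-1/2}$ with these signs. A product of univariate phases could do equally well if it stayed coherent within most clusters. We arrange the clusters so that its vortices prevent this: its coherences over all $M$ clusters sum to $O(1)$. Its correlation is then $O(1/M)$, and $\Lambda$ must make up a factor of about $\sqrt M$.

\subsection{Dependence on the number of variables}
\begin{theorem}[Sharp exponential rate]\label{thm:dim}
Every QPINN with $D$ variables satisfies $\Lambda_\eps(f)\le(9/8)^{(D-1)/2}$ for all $\eps>0$. For each $D\ge11$, some QPINN with $R=1$ and degree polynomial in $D$ satisfies
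\[
\Lambda_\eps(f)\ge\frac{(9/8)^{D/2}}{31D}\qquad\text{for all }0<\eps\le\tfrac14\,2^{-D/2}.
\]
\end{theorem}

Appendix~\ref{app:dim} contains the proof. Unlike Theorem~\ref{thm:upper}, this upper bound does not limit the rank or the degree of the replacement.

\subsection{Entangling layers without control}
Suppose that $E$ is applied before the blocks, regardless of the state of the Hadamard-test qubit. The output becomes
\[
\tilde f(\bx)=\Real\sum_{i=1}^R w_i\,\Bigl\langle\psi,\ \bigotimes_{j=1}^D V_{ij}(x_j)\,\psi\Bigr\rangle .
\]
This circuit needs fewer controlled gates. It still reduces to the Quantum-inspired PINN at $E=I$, so it keeps the approximation guarantee of \cite{WLST}. However, it is quadratic in $\psi$.

\begin{theorem}[Exponential cost without control]\label{thm:free}
There is a constant $L_0$ such that, for every $D$ divisible by $5$, some uncontrolled model with $R=1$, degree $L_0$ and a layer of $D$ \texttt{IsingZZ} gates satisfies
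\[
\Lambda_{1/4}(\tilde f)\ge\tfrac14\,\bigl(\cos\tfrac{\pi}{20}\bigr)^{-D/5}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:free}. By comparison, every controlled layer has $\Lambda_{1/4}(f)\le4$. The theorem is a separation from TD circuits only, as the example consists of independent groups of five variables and is easy to simulate classically.

\section{Application to the Merton circuits}\label{sec:merton}
\bmhead{Fixed volatility}
The first circuit of \cite{WLST} has $D=2$, $R=1$ and $E=\cos(\lambda/2)I-i\sin(\lambda/2)Z\otimes Z$, with one $Z$ in each register. Its hypothesis function is therefore a TD function of rank at most $2$. Theorem~\ref{thm:dim} gives $\Lambda_\eps(f)^2\le9/8$ at every accuracy, and this would remain true for any other layer.

\bmhead{Volatility as an input}
The second circuit has $D=3$ and $R=2$, and its layer acts only on the registers of $t$ and $\sigma$. The Schmidt decomposition of $\psi$ has at most four terms, so the rank is at most $8$. In each of the two summands of \eqref{eq:linear}, the wealth variable splits off as a factor of modulus at most one. Applying the proof of Theorem~\ref{thm:dim} to the other two variables again gives $\Lambda_\eps(f)^2\le9/8$.

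In both experiments, the layer thus reduces the shot bound $\Lambda^2/\eps^2$ by a factor of at most $9/8$. It may still save parameters, rank or degree, or make training easier.

\section{Conclusion}\label{sec:conclusion}
The controlled entangling layer saves a quadratic number of shots in the worst case and never more, up to logarithms. The rank that it replaces is bounded in terms of the accuracy and the original rank alone. A high-dimensional model that is meant to escape these limits must use the layer differently, and deleting its control already breaks the bound on the scaling factor.

Theorem~\ref{thm:main} is asymptotic. We have not optimized its constants, and the proof gives only $A<6\cdot10^5$. We do not know whether the logarithmic losses in Table~\ref{table} are necessary. It is also open whether Theorem~\ref{thm:main} holds for layers made of Ising gates, and what the best exponent in part (b) is for a given degree.

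\appendix

\section{Replacement and rank derivation}\label{app:rank}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We run the greedy procedure of \cite{FKKV}, starting from $\rho=\psi$. Suppose that some product $\phi$ of $D$ unit vectors of $\mathbb C^4$ has $|\langle\phi,\rho\rangle|>\eps$. Adjust its phase so that $c=\langle\phi,\rho\rangle$ is positive, and replace $\rho$ by $\rho-c\phi$. This lowers $\|\rho\|^2$ by $c^2$. Hence the procedure stops after $m\le\eps^{-2}$ steps, and $\sum_kc_k\le\sum_kc_k^2/\eps\le1/\eps$.

The final residual $\rho=\psi-\sum_kc_k\bigotimes_j\phi_{kj}$ satisfies $|\langle\bigotimes_jy_j,\rho\rangle|\le\eps\prod_j\|y_j\|$ for all vectors $y_j$. By \eqref{eq:linear},
\[
\partial^\alpha(f-g)=\Real\sum_iw_i\Bigl\langle\bigotimes_j\partial^{\alpha_j}_{\vartheta_j}u_{ij},\ \rho\Bigr\rangle .
\]
By the product rule, the $a$-th derivative in $\vartheta$ of a QSP sequence of degree at most $L$ is a sum of at most $L^a$ unitaries. Thus $\|\partial_\vartheta^au_{ij}\|\le L^a$, and the claim follows.
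\end{proof}

We next use Warren's theorem \cite{Warren}: if $N\ge p$, then $N$ real polynomials of degree at most $d$ in $p$ variables take at most $(4edN/p)^p$ sign vectors in $\{\pm1\}^N$.

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Use the block $U^{(1)}=I$, $U^{(2)}=S$ for every variable. Then $u(1)=|{+}{+}\rangle$ and $u(-1)=|{-}{+}\rangle$ are orthogonal. Put $N=2^D$. For each $\sigma:\{\pm1\}^D\to\{\pm1\}$, the vector $\psi=N^{-1/2}\sum_{\bx}\sigma(\bx)\bigotimes_ju(x_j)$ has norm one. It defines a QPINN with $f_\sigma=N^{-1/2}\sigma$ on $\{\pm1\}^D$.

Let $r=\max_\sigma\rank_\eps(f_\sigma)$. Since $\eps<N^{-1/2}$, TD functions of rank $r$ realize all $2^N$ sign vectors on this set. After absorbing $\lambda_k$ into a factor, their $N$ values are polynomials of degree $D$ in the $p=4rD$ real and imaginary parts of the numbers $h_{kj}(\pm1)$.

If $p>N$, we are done. Otherwise put $y=N/p$ and $a=4eD$, so that Warren's theorem gives $2^y\le ay$. If $y>2\log_2a$, then $2^{y/2}>a$, and also $2^{y/2}\ge y$ because $y>4$. This is a contradiction. Hence $y\le2\log_2a$, which is the stated bound.
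\end{proof}

\section{From qubit witnesses to QPINNs}\label{app:witness}

\subsection{Interpolation by blocks}
We need the following fact \cite{GSLW}. If a real polynomial $P$ has degree at most $d$, has the parity of $d$, and satisfies $|P|\le1$ on $[-1,1]$, then some QSP sequence $W$ of degree $d$ has $\Real\langle0|W(x)|0\rangle=P(x)$. As $W(x)\in SU(2)$, this says that $\frac12\operatorname{tr}W(x)=P(x)$.

\begin{lemma}\label{lem:interp}
For any $G_1,\dots,G_N\in SU(2)$ there are distinct points $\xi_1,\dots,\xi_N\in(0,1)$ and a block $V$ of degree $O(N^2)$ with $V(\xi_p)=I\otimes G_p$ for all $p$.
\end{lemma}

\begin{proof}
Let $m=8N+1$. The interval $[\pi/8,3\pi/8]$ contains $N$ distinct multiples $\vartheta_p$ of $2\pi/m$. Put $\xi_p=\cos\vartheta_p$.

First, every element of $SU(2)$ is the value at $\xi_p$ of a sequence of degree $4$. Indeed, the upper left entry of $S(\xi_p)R_z(\theta)S(\xi_p)$ has modulus $|\cos2\vartheta_p|\le2^{-1/2}$ at $\theta=0$ and modulus $1$ at $\theta=\pi$. So it has modulus $2^{-1/2}$ for some $\theta$. Multiplying on both sides by $R_z$ gates then gives $B=e^{-i\pi X/4}$. By the Euler decomposition, the products $R_z(\cdot)BR_z(\cdot)B^{-1}R_z(\cdot)$ exhaust $SU(2)$.

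Next, let $\Phi(t)=(\sin mt/(m\sin t))^2\in[0,1]$ be the Fej\'er kernel. The formula
\[
P_p(\cos\vartheta)=1-\Phi(\vartheta-\vartheta_p)-\Phi(\vartheta+\vartheta_p)
\]
defines an even polynomial of degree at most $2m-2$, bounded by $1$ on $[-1,1]$. It vanishes at $\xi_p$ and equals $1$ at every other $\xi_q$. The corresponding sequence $W_p$ is therefore traceless at $\xi_p$ and equals $I$ at the other points.

All traceless elements of $SU(2)$ are conjugate. Every element is a product of two of them, since it is conjugate to some $R_z(\theta)=(R_z(\theta)\,iX)(-iX)$. Thus a product of two conjugates of $W_p$, by sequences of degree $4$, equals $G_p$ at $\xi_p$ and $I$ at the other points. Multiplying over $p$ gives a sequence $U$ of degree $d=N(4m+12)$ with $U(\xi_p)=G_p$ for all $p$.

Finally, $S(\xi_p)^m=I$. Take $U^{(1)}=U\,(SS^{-1})^{(m-1)/2}$ and $U^{(2)}=US^m$, which have degrees $d+m-1$ and $d+m$.
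\end{proof}

\subsection{Witnesses}
Let $\mathbb S$ be the unit sphere of $\mathbb C^2$. A \emph{phase function} is any map $h:\mathbb S\to\mathbb C$ with $|h|=1$ and $h(\zeta v)=\zeta h(v)$ whenever $|\zeta|=1$. No continuity is assumed. A \emph{witness} is a finitely supported $T:\mathbb S^D\to\mathbb C$ with $\sum|T|\le1$. Define
\[
Q(T)=\Bigl\|\sum_{\bv}T(\bv)\,v_1\otimes\dots\otimes v_D\Bigr\|,\qquad
C(T)=\sup_{h_1,\dots,h_D}\Bigl|\sum_{\bv}T(\bv)\prod_jh_j(v_j)\Bigr|,
\]
where the supremum runs over phase functions. By convexity, relaxing $|h_j|=1$ to $|h_j|\le1$ does not change $C(T)$. Both quantities are multiplicative under tensor products of witnesses on disjoint sets of variables. The \emph{size} of $T$ is the number of complex lines in $\mathbb C^2$ that contain a coordinate of a point in its support.

\begin{lemma}\label{lem:witness}
Let $T$ be a witness on $\mathbb S^D$ of size $N$ with $Q(T)>0$. There is a QPINN with $D$ variables, $R=1$ and degree $O(N^2)$ such that
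\[
C(T)\,\Lambda_\eps(f)\ge\tfrac12Q(T)-\eps\qquad\text{for all }\eps>0 .
\]
\end{lemma}

\begin{proof}
Choose unit vectors $v^1,\dots,v^N$ on the $N$ lines. Move a mass $t$ at $(\zeta_1v^{p_1},\dots,\zeta_Dv^{p_D})$ to a mass $t\prod_j\zeta_j$ at the index $p=(p_1,\dots,p_D)$. This gives $T':\{1,\dots,N\}^D\to\mathbb C$ with $\|\sum_pT'(p)\bigotimes_jv^{p_j}\|=Q(T)$ and
\begin{equation}\label{eq:Tprime}
\sum_p|T'(p)|\le1,\qquad\Bigl|\sum_pT'(p)\prod_jh_j(p_j)\Bigr|\le C(T)
\end{equation}
for all maps $h_j$ from $\{1,\dots,N\}$ to the closed unit disc. Both bounds pass to $\overline{T'}$, and hence to the real and imaginary parts of $T'$. For one of these two real functions, call it $T''$, the vector
\[
y=\sum_pT''(p)\bigotimes_j\bigl(|+\rangle\otimes v^{p_j}\bigr)
\]
has norm at least $Q(T)/2$.

Choose $G_q\in SU(2)$ with $G_q^\dagger|+\rangle=v^q$, and use the block of Lemma~\ref{lem:interp} for each variable. Then $u(\xi_q)=|+\rangle\otimes v^q$. Let $E$ prepare $\psi=y/\|y\|$. By \eqref{eq:linear},
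\[
\sum_pT''(p)f(\xi_{p_1},\dots,\xi_{p_D})=\|y\|\ge Q(T)/2 .
\]
For a TD function $g$ with scaling factor $\Lambda$, the same sum is at most $\Lambda C(T)$ by \eqref{eq:Tprime}. The two sums differ by at most $\|f-g\|_\infty$.
\end{proof}

\section{Scaling factor derivation}\label{app:vortex}

\subsection{Univariate case}
The following pairs are the edges of a grid on the Bloch sphere. Their squared lengths have a bounded sum, but every phase function has logarithmic energy on them.

\begin{lemma}[Vortex energy]\label{lem:vortex}
For every $n\ge4$ there is a family $(v_e,v_e')_{e\in\mathcal E_n}$ of $2n^2$ pairs of points of $\mathbb S$, with $\|v_e-v_e'\|\le2\pi/n$, such that every phase function $h$ satisfies
\[
\sum_{e\in\mathcal E_n}|h(v_e)-h(v_e')|^2\ge\frac{\ln n}{40}.
\]
\end{lemma}

\begin{proof}
\emph{The grid.} For $(a,b)$ in the cylinder $\mathbb Z\times\mathbb Z_n$, put
\[
\rho_a=\min\{1,\max\{0,a/n\}\},\qquad
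v(a,b)=\Bigl(\cos\tfrac{\pi\rho_a}2,\ e^{2\pi ib/n}\sin\tfrac{\pi\rho_a}2\Bigr).
\]
Set $\omega_e=0$ on each edge $(a,b)\to(a+1,b)$, and $\omega_e=2\pi\rho_a/n$ on each edge $(a,b)\to(a,b+1)$. For an edge $e$ from $p$ to $p'$, let $v_e=v(p)$ and $v_e'=e^{-i\omega_e}v(p')$.

On edges of the first kind, $\|v_e-v_e'\|\le\pi/(2n)$. On edges of the second kind, the two coordinates are rotated by the angles $-\omega_e$ and $2\pi/n-\omega_e$, so $\|v_e-v_e'\|\le2\pi/n$. Let $\mathcal E_n$ consist of the $2n^2$ edges whose starting point has $0\le a<n$. All other edges have $v_e=v_e'$.

\emph{Total winding.} Define $\alpha_e\in(-\pi,\pi]$ by $h(v_e')=e^{i\alpha_e}h(v_e)$. Then $\alpha_e=0$ outside $\mathcal E_n$, and $h(v(p'))=e^{i(\alpha_e+\omega_e)}h(v(p))$. Write $\oint$ for the signed sum along a boundary, oriented as $(a,b),(a+1,b),(a+1,b+1),(a,b+1)$. For every unit square $P$,
\[
\oint_{\partial P}(\alpha+\omega)=2\pi\nu(P)\quad\text{with }\nu(P)\in\mathbb Z .
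\]
We have $\oint_{\partial P}\omega=2\pi/n^2$ for the $n^2$ squares with $0\le a<n$, and $0$ for the others. The sums $\oint_{\partial P}\alpha$ add up to zero, because $\alpha$ has finite support and each edge occurs twice with opposite signs. Hence $\sum_P\nu(P)=1$.

\emph{One length scale.} Fix an integer $1\le r\le n/2$. For an $r\times r$ square $\Omega$, let $\nu(\Omega)=\sum_{P\subset\Omega}\nu(P)$. Every $P$ lies in $r^2$ such squares, so $\sum_\Omega\nu(\Omega)=r^2$. Moreover,
\[
\oint_{\partial\Omega}\alpha\ge2\pi\nu(\Omega)-2\pi r^2/n^2\ge2\pi\nu(\Omega)-\pi/2 .
\]
Edges with $|\alpha_e|<1/r$ contribute at most $4$ to the left side. Since $2\pi-\pi/2-4>1/2$, for $\nu(\Omega)\ge1$ we obtain
\[
\sum_{e\in\partial\Omega:\ |\alpha_e|\ge1/r}|\alpha_e|\ge\tfrac12\nu(\Omega).
\]
This is trivial for $\nu(\Omega)\le0$, and $\nu(\Omega)$ is an integer, so it holds for every $\Omega$. Each edge lies on the boundary of $2r$ squares. Summing over $\Omega$ gives
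\begin{equation}\label{eq:scale}
\sum_{e:\ |\alpha_e|\ge1/r}|\alpha_e|\ge r/4 .
\end{equation}

\emph{All length scales.} Multiply \eqref{eq:scale} by $r^{-2}$ and sum over $r\le n/2$. Since $\sum_{r\ge y}r^{-2}\le2/y$ for all $y>0$,
\[
2\sum_e\alpha_e^2\ge\tfrac14\sum_{r\le n/2}\tfrac1r\ge\tfrac14\ln\tfrac n2\ge\tfrac18\ln n .
\]
The lemma follows from $|h(v_e)-h(v_e')|\ge2|\alpha_e|/\pi$ and $4\pi^2<40$.
\end{proof}

\subsection{Multivariate case}
Put $\kappa=4800$, $A_0=4\pi^2\kappa/\ln2$ and $q(M)=M^{-1/2}(\log_2M)^{-A_0}$.

\begin{proposition}\label{prop:amplify}
For every power of two $M\ge2^{112}$, there is a witness $T$ with at most $M\log_2\log_2M$ variables and size at most $4M^{2/7}$ such that
\[
Q(T)\ge q(M),\qquad C(T)\le2^{113}/M .
\]
\end{proposition}

\begin{proof}
\emph{Construction.} Let $n_i=2^{2^i}$, and let $J$ be the largest index with $n_J^7\le M$. Then $4\le J\le\log_2\log_2M$ and $M<n_J^{14}$. Let $\mathbb F$ be the field with $M$ elements. The variables are indexed by pairs $(i,j)$ with $4\le i\le J$ and $j\in\mathbb F$. The clusters are indexed by $k\in\mathbb F$.

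The number $|\mathcal E_{n_i}|=2n_i^2$ is a power of two and is at most $M$. Identify $\mathcal E_{n_i}$ with a vector space over $\mathbb F_2$, and fix a surjective $\mathbb F_2$-linear map $\ell_i:\mathbb F\to\mathcal E_{n_i}$. At variable $(i,j)$, cluster $k$ uses the edge $e=\ell_i(jk)$. For $k\ne k'$ and uniform $j$, the element $j(k-k')$ is uniform, so
\begin{equation}\label{eq:collision}
\Pr_j\bigl[\ell_i(jk)=\ell_i(jk')\bigr]=\frac1{2n_i^2}.
\end{equation}
Choose $\eta_i\in(0,1)$ with $\eta_i(1-\eta_i)=\kappa n_i^2/M$, which is possible because $\kappa n_i^2/M\le\kappa n_i^{-5}<1/4$. With $\delta_v$ denoting a point mass, define
\[
\tau_{ijk}=(1-\eta_i)\delta_{v_e}+\eta_i\delta_{v_e'}\quad\text{for }e=\ell_i(jk),\qquad
T=\frac1M\sum_{k\in\mathbb F}\sigma_k\bigotimes_{i,j}\tau_{ijk}.
\]
The signs $\sigma_k$ are chosen below. Clearly $\sum|T|\le1$. The grid of Lemma~\ref{lem:vortex} meets at most $n(n+1)$ lines, so the size is at most $4n_J^2\le4M^{2/7}$.

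We shall apply the following identity both to unit vectors and to complex numbers of modulus one:
\begin{equation}\label{eq:mix}
\|(1-\eta)y+\eta y'\|^2=1-\eta(1-\eta)\|y-y'\|^2 .
\end{equation}

\emph{Bound on $Q$.} Let $y_{ijk}\in\mathbb C^2$ be the mean of $\tau_{ijk}$. By \eqref{eq:mix} and Lemma~\ref{lem:vortex},
\[
\|y_{ijk}\|^2\ge1-4\pi^2\kappa/M\ge\exp(-8\pi^2\kappa/M).
\]
Hence $y_k=\bigotimes_{i,j}y_{ijk}$ has norm at least $\exp(-4\pi^2\kappa J)\ge(\log_2M)^{-A_0}$. For independent uniform signs, $\Ex\|\sum_k\sigma_ky_k\|^2=\sum_k\|y_k\|^2$. So some choice of signs gives $Q(T)=\frac1M\|\sum_k\sigma_ky_k\|\ge q(M)$.

\emph{Bound on $C$.} Fix phase functions $h_{ij}$ and put
\[
t_k=\prod_{i,j}\Bigl|\int h_{ij}\,d\tau_{ijk}\Bigr|\in[0,1].
\]
It suffices to prove $\sum_kt_k\le2^{113}$. We claim that
\begin{equation}\label{eq:few}
\#\{k:\ t_k>n_i^{-15}\}\le n_i^7\qquad(4\le i\le J).
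\end{equation}

Fix $i$ and write $n=n_i$. Let $B$ be the set in \eqref{eq:few}, which we may assume nonempty. Put
\[
\Delta_j(e)=|h_{ij}(v_e)-h_{ij}(v_e')|^2\in[0,4],\qquad\mu=\frac{\ln n}{80n^2}.
\]
By Lemma~\ref{lem:vortex}, each $\Delta_j$ has mean at least $\mu$ under the uniform distribution $p_*$ on $\mathcal E_n$. Keeping only the factors of $t_k$ with this $i$ and using \eqref{eq:mix}, we get
\[
t_k\le\exp\Bigl(-\tfrac12\kappa n^2\,\Ex_j\Delta_j(\ell_i(jk))\Bigr).
\]
Since $\kappa n^2\mu/4=15\ln n$, every $k\in B$ has $\Ex_j\Delta_j(\ell_i(jk))<\mu/2$.

Let $p_j$ be the distribution of $\ell_i(jk)$ for uniform $k\in B$. By \eqref{eq:collision},
\[
\Ex_j\|p_j-p_*\|_2^2=\Ex_j\|p_j\|_2^2-\frac1{2n^2}\le\frac1{|B|}.
\]
The Cauchy--Schwarz inequality now gives
\[
\frac\mu2\le\Ex_j\sum_e\bigl(p_*(e)-p_j(e)\bigr)\Delta_j(e)\le4\sqrt{\frac{2n^2}{|B|}} .
\]
Thus $|B|\le128n^2/\mu^2=819200\,n^6/(\ln n)^2$. This is at most $n^7$ because $n\ge2^{16}$, and \eqref{eq:few} is proved.

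Finally, group the clusters by the value of $t_k$. Those with $t_k>n_4^{-15}$ contribute at most $n_4^7=2^{112}$ to $\sum_kt_k$. For $4\le i<J$, those with $n_{i+1}^{-15}<t_k\le n_i^{-15}$ contribute at most $n_{i+1}^7n_i^{-15}=1/n_i$. The rest contribute at most $Mn_J^{-15}<1/n_J$. The total is less than $2^{113}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $M$ be the largest power of two with $q(M)\ge4\eps$. For small $\eps$ we have $M\ge2^{112}$. The choice of $M$ gives $M(\log_2M)^{2A_0}\le\eps^{-2}/16$, and $q(2M)<4\eps$ gives
\[
M\ge2^{-5}\eps^{-2}\bigl(2\log_2(1/\eps)\bigr)^{-2A_0}.
\]
Proposition~\ref{prop:amplify} and Lemma~\ref{lem:witness} yield a QPINN with $\Lambda_\eps(f)\ge2^{-113}\eps M$. It has $D\le M\log_2\log_2M$ and $L=O(M^{4/7})$, both at most $\eps^{-2}$ for small $\eps$. The claim follows with $A=2A_0+1$.

(b) Fix $M$ so large that $2^{113}/M\le q^{2-\delta}$, where $q=q(M)$. Let $T$ be the witness of Proposition~\ref{prop:amplify}, and let $s$ be the largest integer with $q^s\ge4\eps$. For small $\eps$ we have $s\ge1$. The witness $T^{\otimes s}$ has the same size as $T$, has $O_\delta(\log(1/\eps))$ variables, and satisfies
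\[
Q(T^{\otimes s})\ge4\eps,\qquad C(T^{\otimes s})\le q^{s(2-\delta)}\le(4\eps/q)^{2-\delta}.
\]
Lemma~\ref{lem:witness} gives $\Lambda_\eps(f)\ge(q/4)^{2-\delta}\eps^{-1+\delta}$, with a degree that depends only on $\delta$.
\end{proof}

\section{Exponential rate derivation}\label{app:dim}
If $w$ is uniform on $\mathbb S$ and $a\in\mathbb S$, then $|\langle w,a\rangle|^2$ is uniform on $[0,1]$. Hence $\Ex|\langle w,a\rangle|=2/3$. This constant governs both halves of the proof.

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
\emph{Upper bound.} By convexity we may take $R=1$. Each vector $u=u_j(x_j)$ has the form $(|0\rangle\otimes a_0+|1\rangle\otimes a_1)/\sqrt2$ with $a_0,a_1\in\mathbb S$. Let $W=|b\rangle\otimes w$, with $b\in\{0,1\}$ and $w\in\mathbb S$ independent and uniform. Then $\Ex\,WW^\dagger=I/4$.

For $s>0$ put $\chi_s(z)=z/\sqrt{|z|^2+s}$. Unitary invariance of $w$ gives
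\[
\Ex\bigl[\chi_s(\langle W,u\rangle)\,W\bigr]=\gamma_su,
\]
where $\gamma_s>0$ does not depend on $u$. Taking the inner product with $u$ shows that $\gamma_s\to\gamma_0:=\Ex|\langle W,u\rangle|=\sqrt2/3$ as $s\to0$.

Take independent copies $W_1,\dots,W_{D-1}$, and let $\psi_W=(W_1^\dagger\otimes\dots\otimes W_{D-1}^\dagger\otimes I)\psi\in\mathbb C^4$. Then $\Ex\|\psi_W\|^2=4^{-(D-1)}$, and
\[
\Bigl(\frac{\gamma_s}{\gamma_0}\Bigr)^{D-1}\Bigl\langle\bigotimes_ju_j(x_j),\psi\Bigr\rangle
=\gamma_0^{-(D-1)}\,\Ex\Bigl[\langle u_D(x_D),\psi_W\rangle\prod_{j<D}\chi_s\bigl(\langle u_j(x_j),W_j\rangle\bigr)\Bigr].
\]
The right side is an integral of products of univariate functions bounded by one, with total weight
\[
\gamma_0^{-(D-1)}\Ex\|\psi_W\|\le(2\gamma_0)^{-(D-1)}=(9/8)^{(D-1)/2}.
\]
The integrand is jointly continuous on a compact set. Its Riemann sums therefore converge uniformly in $\bx$, and their weights converge to the total weight. Taking real parts and $s$ small proves the bound.

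\emph{Lower bound.} Gross, Flammia and Eisert \cite{GFE} show that for $D\ge11$ there is a unit vector $\phi\in(\mathbb C^2)^{\otimes D}$ whose squared overlap with every unit product vector is at most $8D^22^{-D}$.

Round a uniform point of $\mathbb S$ to a $\frac{2}{3D}$-net with $O(D^3)$ points. With probability $1/2$, replace the result $(z_1,z_2)$ by the orthogonal vector $(-\bar z_2,\bar z_1)$. The law $\mathsf P$ of the resulting vector $v$ satisfies
\[
\Ex\,vv^\dagger=I/2,\qquad\Ex|\langle a,v\rangle|\le\tfrac23(1+1/D)\quad\text{for all }a\in\mathbb S .
\]
Define $T(\bv)=2^{D/2}\,\mathsf P^{\otimes D}(\bv)\,\langle\bigotimes_jv_j,\phi\rangle$. The first property gives $\sum|T|\le1$ by Cauchy--Schwarz, and also $\sum_{\bv}T(\bv)\bigotimes_jv_j=2^{-D/2}\phi$. Thus $Q(T)=2^{-D/2}$.

For phase functions $h_j$, the vectors $y_j=\Ex[\overline{h_j(v)}\,v]$ have norm at most $\frac23(1+1/D)$ by the second property. Hence
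\[
\Bigl|\sum_{\bv}T(\bv)\prod_jh_j(v_j)\Bigr|=2^{D/2}\Bigl|\Bigl\langle\bigotimes_jy_j,\phi\Bigr\rangle\Bigr|\le\sqrt8\,eD\,(2/3)^D .
\]
Lemma~\ref{lem:witness} and $4\sqrt8\,e<31$ complete the proof, with degree $O(D^6)$.
\end{proof}

\section{Uncontrolled layer derivation}\label{app:free}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
By Lemma~\ref{lem:interp}, a block of constant degree acts on the signal qubit as $I$, $iX$, $iY$ and $iZ$ at four inputs. Label these inputs by the letters $I,X,Y,Z$. Arrange the signal qubits in rings of five, and let $E$ be the product of $e^{-i\pi Z_jZ_{j+1}/4}$ over the $D$ edges.

Consider one ring. Its state is fixed by $K_j=EX_jE^\dagger=-Z_{j-1}X_jZ_{j+1}$, and
\[
K_3=-IZXZI,\quad K_2K_3K_4=ZYXYZ,\quad K_2K_3=ZYYZI,\quad K_2K_4=ZXIXZ .
\]
Let $\mathcal W_1$ be the ten cyclic shifts of the first two words, and $\mathcal W_2$ the ten cyclic shifts of the last two. On a word $w$ with $|w|$ letters other than $I$, the complex amplitude $F=\langle\psi,\bigotimes_jV(x_j)\psi\rangle$ equals $\sigma_wi^{|w|}$. Here $\sigma_w=-1$ on the five shifts of $IZXZI$ and $\sigma_w=1$ otherwise. In particular, $F$ is imaginary on $\mathcal W_1$ and real on $\mathcal W_2$.

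At each position, each of the two families contains $I$, $X$ and $Y$ twice and $Z$ four times. Let $h_1,\dots,h_5$ be functions of modulus one on the letters, let $|\zeta|=1$, and write
\[
\zeta\,\overline{F(w)}\prod_jh_j(w_j)=e^{i\beta_w},\qquad|\beta_w|\le\pi .
\]
The letter counts and the five minus signs give $\prod_{\mathcal W_1}e^{i\beta_w}=-\prod_{\mathcal W_2}e^{i\beta_w}$. Hence $\sum_w|\beta_w|\ge\pi$. If all $|\beta_w|\le\pi/2$, concavity shows that the mean of $\cos\beta_w$ over the twenty words is at most $\cos(\pi/20)$. Otherwise this mean is at most $19/20<\cos(\pi/20)$. Since $\zeta$ is arbitrary,
\[
\Bigl|\Ex_w\,\overline{F(w)}\prod_jh_j(w_j)\Bigr|\le\cos(\pi/20).
\]
By convexity, this also holds when $|h_j|\le1$.

Now draw an independent uniform word for every ring, and let $F$ denote the product of the ring amplitudes, so that $\tilde f=\Real F$. Writing $\Real z=(z+\bar z)/2$, we see that a TD function $g$ with scaling factor $\Lambda$ satisfies $|\Ex\,\overline Fg|\le\Lambda\cos(\pi/20)^{D/5}$. On the other hand, $F$ lies in $\{\pm1,\pm i\}$ and is real with probability $1/2$, so $\Real\Ex\,\overline F\tilde f=1/2$. If $\|\tilde f-g\|_\infty\le1/4$, it follows that $\Lambda\cos(\pi/20)^{D/5}\ge1/4$.
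\end{proof}

\end{document}
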